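# A Short Convergence Proof for Inertial Two-Step Proximal Methods for Equilibrium Problems, with Applications to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman, Kumam, Argyros, Shutaywi and Shah proved convergence theorems for two inertial proximal methods for equilibrium problems in Hilbert spaces. We derive both theorems from one short descent inequality for a sum of three squares. As in their proofs, a solution exists, the bifunction is of Lipschitz type and is convex and subdifferentiable in its second variable, and the auxiliary half-spaces contain the feasible set. The inertial parameters satisfy $0\le\alpha_n\le\alpha<1/6$. The self-adaptive method converges weakly, on the full original range $0<\mu<(1-6\alpha)/3$ of its stepsize parameter, if the bifunction is pseudomonotone and weakly upper semicontinuous in its first variable. The method with vanishing, non-summable stepsizes converges strongly if the bifunction is strongly pseudomonotone. The original requirement that $\{\alpha_n\}$ be nondecreasing is not needed.

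**Keywords:** equilibrium problems; Popov's method; inertial extrapolation; Lyapunov function; weak convergence; strong convergence

## 1. Introduction

Throughout, $\mathbb E$ is a real Hilbert space, $K\subset\mathbb E$ is nonempty, closed and convex, and $f:\mathbb E\times\mathbb E\to\mathbb R$ satisfies $f(u,u)=0$ on $K$. The equilibrium problem of Blum and Oettli [1] asks for a point of
$$EP(f,K)=\{p\in K:\ f(p,y)\ge0\ \text{ for all }y\in K\}.$$
Convex programs, variational inequalities and Nash games can all be written in this form.

Lyashko and Semenov [2] adapted Popov's method [3] to this problem. Rehman et al. [4] added the half-space device of Censor, Gibali and Reich [5] and the inertial extrapolation $t_n=u_n+\alpha_n(u_n-u_{n-1})$, which goes back to Polyak [6]. Their main result [4, Theorem 1] gives weak convergence with self-adaptive stepsizes. A companion result [4, Theorem 2] gives strong convergence with diminishing stepsizes under strong pseudomonotonicity.

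The proofs in [4], which are the only ones we know for these theorems, follow Alvarez and Attouch [7]. They are built around the expression
$$\|u_n-p\|^2-\alpha_n\|u_{n-1}-p\|^2+2\alpha_n\|u_n-u_{n-1}\|^2,\tag{1}$$
whose use requires $\{\alpha_n\}$ to be nondecreasing. After establishing descent, each proof unrolls a recursion to bound the energy from below and sums once to control $u_{n+1}-u_n$. It then sums a second energy to control the remaining residuals. Finally, it applies the Alvarez–Attouch lemma on second-order difference inequalities to obtain $\lim\|u_n-p\|$.

Later analyses of related methods keep much of this pattern [8,9]. The shortest route we know is that of Malitsky and Tam [10], which Nwakpa et al. [11] also follow for an equilibrium problem. There the energy is shown to be nonnegative by a separate estimate, and $\lim\|u_n-p\|$ is read off from its limit. Those two papers treat other algorithms, with constant inertia.

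In this paper we replace (1) by a convex combination of the squared distances from $p$ to the iterate and to its reflection:
$$\Phi_n=(1-\beta_n)\|u_n-p\|^2+\beta_n\|2u_n-u_{n-1}-p\|^2,\qquad \beta_n=\sum_{j\ge n}\alpha_n\alpha_{n+1}\cdots\alpha_j.\tag{2}$$
This quantity is visibly nonnegative, and two expansions of squares show that it absorbs the inertial term, whether or not $\{\alpha_n\}$ is monotone. We also keep both residuals $v_n-u_n$ and $u_{n+1}-v_n$ in the descent inequality, where [4] keeps only their sum. One inequality then gives boundedness, vanishing residuals and convergence of the distances, for both methods. The lower-bound argument, the second energy and the Alvarez–Attouch lemma are no longer needed.

Several ingredients are borrowed. The weights $1+\beta_n$ are those of Attouch and Cabot [12], and their recurrence also appears in the averaging form of the heavy-ball method [13]. For constant $\alpha_n$, (2) is a rescaled rewriting of (1). The extra term $\|u_n-v_{n-1}\|^2$ in our energy is customary for Popov's method [2,4], and we read the limit off the energy as in [10,11]. Our contribution is the use of the form (2) through Lemma 3, and the resulting common proof.

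Section 2 contains the preliminary lemmas. Sections 3 and 4 prove the weak and the strong convergence theorem. Section 5 specializes them to variational inequalities. Section 6 shows by an example that the condition on the half-spaces cannot be omitted.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $\partial g$ for the subdifferential of a convex function $g$, and $\partial_2f(u,v)$ for that of $f(u,\cdot)$ at $v$.

**Definition 1.** The bifunction $f$ is *pseudomonotone* on $K$ if $f(u,v)\ge0$ implies $f(v,u)\le0$ for all $u,v\in K$. It is *strongly pseudomonotone* on $K$ if, for some $\gamma>0$ and all $u,v\in K$, $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$.

The first two lemmas are textbook facts.

**Lemma 1** ([14]). *Let $C\subset\mathbb E$ be nonempty, closed and convex, let $g:\mathbb E\to\mathbb R$ be convex and subdifferentiable, and let $x\in\mathbb E$. Then $g+\frac12\|\cdot-x\|^2$ has a unique minimizer $z=\operatorname{Prox}^C_g(x)$ on $C$, and some $\omega\in\partial g(z)$ satisfies*
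$$\langle z-x,z-y\rangle\le\langle\omega,y-z\rangle\le g(y)-g(z)\qquad\text{for all }y\in C.$$

This is Fermat's rule combined with the sum rule. The latter applies because $g$ is finite and lower semicontinuous, hence continuous.

**Lemma 2** (Opial [15]). *Let $\emptyset\ne S\subset\mathbb E$. Suppose that $\lim\|u_n-p\|$ exists for every $p\in S$ and that every weak sequential cluster point of $\{u_n\}$ lies in $S$. Then $\{u_n\}$ converges weakly to a point of $S$.*

**Proof.** The sequence is bounded. If $p,q$ are weak sequential cluster points, then $\|u_n-p\|^2-\|u_n-q\|^2$ converges, and hence so does $\langle u_n,p-q\rangle$. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. $\square$

From now on, $0\le\alpha_n\le\alpha<\frac16$ for all $n\ge0$. With $\beta_n$ as in (2), put $c_n=1+\beta_{n+1}$. The definition of $\beta_n$ and the geometric bound $\beta_n\le\alpha/(1-\alpha)$ give
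$$\beta_n=\alpha_nc_n,\qquad\beta_{n+1}\le\alpha c_n,\qquad0\le\beta_n\le\tfrac15,\qquad1\le c_n\le\tfrac65.\tag{3}$$
The next lemma handles the inertial term. It does not involve $f$ or the algorithms.

**Lemma 3.** *Let $\{u_n\}_{n\ge-1}$ be any sequence in $\mathbb E$, let $t_n=u_n+\alpha_n(u_n-u_{n-1})$, and let $p\in\mathbb E$. Then, for $n\ge0$,*
$$\Phi_{n+1}-\Phi_n\le c_n\Big[2\langle u_{n+1}-t_n,u_{n+1}-p\rangle-(1-3\alpha)\|u_{n+1}-u_n\|^2\Big].\tag{4}$$

**Proof.** Write $x=u_{n+1}-p$, $e=u_{n+1}-u_n$ and $e'=u_n-u_{n-1}$. Then
$$\begin{aligned}
\Phi_{n+1}&=(1-\beta_{n+1})\|x\|^2+\beta_{n+1}\|x+e\|^2=\|x\|^2+2\beta_{n+1}\langle e,x\rangle+\beta_{n+1}\|e\|^2,\\
\Phi_n&=(1-\beta_n)\|x-e\|^2+\beta_n\|x-(e-e')\|^2\ge\|x\|^2-2\langle e-\beta_ne',x\rangle+(1-\beta_n)\|e\|^2,
\end{aligned}$$
where only $\beta_n\|e-e'\|^2$ was discarded. Subtracting gives
$$\Phi_{n+1}-\Phi_n\le2\langle c_ne-\beta_ne',x\rangle-(c_n-\beta_n-2\beta_{n+1})\|e\|^2.$$
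By (3), $c_ne-\beta_ne'=c_n(u_{n+1}-t_n)$ and $\beta_n+2\beta_{n+1}\le3\alpha c_n$. $\square$

## 3. The Method for Pseudomonotone Problems and Its Convergence Analysis

The following is Algorithm 1 of [4], with $v_n$ computed at the start of each iteration.

> **Algorithm 1** (self-adaptive stepsizes).
>
> **Initialization:** Take $u_{-1},v_{-1}\in K$ and $\lambda_0,\mu>0$. Put $u_0=\operatorname{Prox}^K_{\lambda_0f(v_{-1},\cdot)}(u_{-1})$ and $n=0$.
>
> **Step 1:** Compute $v_n=\operatorname{Prox}^K_{\lambda_nf(v_{n-1},\cdot)}(u_n)$. Take $\omega_n\in\partial_2f(v_{n-1},v_n)$ such that
> $$K\subset\Pi_n:=\{z\in\mathbb E:\langle u_n-\lambda_n\omega_n-v_n,z-v_n\rangle\le0\}.$$
>
> **Step 2:** Compute $t_n=u_n+\alpha_n(u_n-u_{n-1})$ and $u_{n+1}=\operatorname{Prox}^{\Pi_n}_{\lambda_nf(v_n,\cdot)}(t_n)$. Stop if $u_{n+1}=v_n=t_n$.
>
> **Step 3:** Put
> $$d_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-f(v_n,u_{n+1}),\qquad D_n=\|v_n-v_{n-1}\|^2+\|u_{n+1}-v_n\|^2.$$
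> Let $\lambda_{n+1}=\min\{\lambda_n,\mu D_n/(2d_n)\}$ if $d_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise. Increase $n$ by one and return to Step 1.

**Assumption 1.** The set $EP(f,K)$ is nonempty, and:

- **(A1)** $f$ is pseudomonotone on $K$.
- **(A2)** There are $k_1,k_2>0$ such that, for all $u,v\in K$ and $z\in\mathbb E$,
$$f(u,z)\le f(u,v)+f(v,z)+k_1\|u-v\|^2+k_2\|v-z\|^2.$$
- **(A3)** If $x_n,y\in K$ and $x_n\rightharpoonup z$, then $\limsup f(x_n,y)\le f(z,y)$.
- **(A4)** For every $u\in\mathbb E$, the function $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

**Remark 1.** Nothing is assumed beyond what [4] uses. Solvability is assumed in Lemmas 9 and 10 there, and (A2) is imposed there on all of $\mathbb E$. Condition (A3) concerns weak convergence, as in the proof of [4, Theorem 1] and in condition (G4) of that paper.

The inclusion $K\subset\Pi_n$ is invoked in that proof, although the algorithm in [4] does not say how to select $\omega_n$. By Lemma 1 a suitable $\omega_n$ always exists, so the inclusion is automatic when the subgradient is unique. The same selection is made explicitly in [8,11]. With an arbitrary subgradient the theorem is false (Section 6).

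Define the residuals
$$a_n=v_n-u_n,\qquad b_n=u_{n+1}-v_n,\qquad s_n=\|a_n\|^2+\|b_n\|^2,$$
so that $u_{n+1}-u_n=a_n+b_n$ and $v_n-v_{n-1}=a_n+b_{n-1}$. The next two lemmas concern Steps 1 and 2 with *arbitrary* positive stepsizes and starting points, so they serve both methods. The first is the usual one-step inequality (compare [4, Lemmas 6 and 8]).

**Lemma 4.** *Under (A4), for all $y\in K$,*
$$\langle u_{n+1}-t_n,u_{n+1}-y\rangle\le\lambda_nf(v_n,y)+\lambda_nd_n+\langle a_n,b_n\rangle.\tag{5}$$

**Proof.** Since $y\in\Pi_n$, Lemma 1 gives
$$\langle u_{n+1}-t_n,u_{n+1}-y\rangle\le\lambda_n\big[f(v_n,y)-f(v_n,u_{n+1})\big].$$
Since $u_{n+1}\in\Pi_n$ and $\omega_n\in\partial_2f(v_{n-1},v_n)$,
$$0\le\langle a_n+\lambda_n\omega_n,b_n\rangle\le\langle a_n,b_n\rangle+\lambda_n\big[f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big].$$
Add the two inequalities. $\square$

**Remark 2.** If the stopping test is met, then $b_n=0$ and $d_n=0$, so (5) shows that $v_n\in EP(f,K)$. We therefore consider only infinite runs.

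**Lemma 5.** *Assume (A1), (A4) and $EP(f,K)\ne\emptyset$. Suppose that, for some $\nu\in\big(0,\frac{1-6\alpha}3\big)$,*
$$2\lambda_nd_n\le\nu D_n\qquad\text{for all large }n.\tag{6}$$
*Then $a_n$, $b_n$ and $t_n-u_n$ tend to $0$. Moreover, for every $p\in EP(f,K)$, the limit $\lim\|u_n-p\|$ exists and $\sum_n\lambda_n|f(v_n,p)|<\infty$.*

**Proof.** Fix $p\in EP(f,K)$ and put $\varepsilon=1-6\alpha-3\nu>0$. By (A1), $f(v_n,p)\le0$. We use two elementary estimates:
$$\begin{aligned}
2\langle a_n,b_n\rangle-(1-3\alpha)\|a_n+b_n\|^2&=3\alpha\|a_n+b_n\|^2-s_n\le-(1-6\alpha)s_n,\\
D_n=\|a_n+b_{n-1}\|^2+\|b_n\|^2&\le3s_n+\tfrac32\|b_{n-1}\|^2-2\|b_n\|^2.
\end{aligned}$$
The second follows from $3\|a\|^2+\frac32\|b\|^2-\|a+b\|^2=\frac12\|2a-b\|^2\ge0$.

Insert (5) with $y=p$ into (4), and apply (6) and these two estimates. For large $n$ we obtain
$$\Phi_{n+1}-\Phi_n\le c_n\Big[-2\lambda_n|f(v_n,p)|-\varepsilon s_n-2\nu\|b_n\|^2+\tfrac32\nu\|b_{n-1}\|^2\Big].$$
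Use $c_n\ge1$ on the first three terms and $\frac32c_n\le2$ on the last. Then $W_n=\Phi_n+2\nu\|b_{n-1}\|^2$ satisfies, for large $n$,
$$W_{n+1}+\varepsilon s_n+2\lambda_n|f(v_n,p)|\le W_n.\tag{7}$$

By (2) and (3), $W_n\ge\frac45\|u_n-p\|^2$. Hence $\{W_n\}$ converges, $\{u_n\}$ is bounded, and both $\sum s_n$ and $\sum\lambda_n|f(v_n,p)|$ are finite. In particular $a_n,b_n\to0$, so $u_n-u_{n-1}\to0$ and $t_n-u_n\to0$. Finally,
$$W_n-\|u_n-p\|^2=2\beta_n\langle u_n-u_{n-1},u_n-p\rangle+\beta_n\|u_n-u_{n-1}\|^2+2\nu\|b_{n-1}\|^2\to0,$$
so $\|u_n-p\|^2$ converges to $\lim W_n$. $\square$

**Theorem 1.** *Let Assumption 1 hold, and let*
$$0\le\alpha_n\le\alpha<\frac16,\qquad0<\mu<\frac{1-6\alpha}3.$$
*Then the sequences $\{u_n\}$, $\{v_n\}$ and $\{t_n\}$ of Algorithm 1 converge weakly to one and the same point of $EP(f,K)$.*

**Proof.** Let $k=\max\{k_1,k_2\}$. By (A2), $d_n\le kD_n$. Step 3 therefore makes $\{\lambda_n\}$ nonincreasing and bounded below by $\min\{\lambda_0,\mu/(2k)\}>0$, so $\lambda_n/\lambda_{n+1}\to1$. Step 3 also gives $2\lambda_{n+1}d_n\le\mu D_n$. Thus (6) holds for any fixed $\nu\in\big(\mu,\frac{1-6\alpha}3\big)$, and Lemma 5 applies.

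In particular, $\{u_n\}$ is bounded, and $a_n$, $b_n$, $D_n$ and $u_{n+1}-t_n$ tend to $0$. For $y\in K$ and large $n$, (5) and (6) give
$$\lambda_nf(v_n,y)\ge\langle u_{n+1}-t_n,u_{n+1}-y\rangle-\tfrac\nu2D_n-\langle a_n,b_n\rangle.$$
The right side tends to $0$ and $\inf\lambda_n>0$, so $\liminf f(v_n,y)\ge0$.

If $u_{n_j}\rightharpoonup z$, then $v_{n_j}\rightharpoonup z$, and $z\in K$ because $K$ is weakly closed. By (A3), $f(z,y)\ge0$ for all $y\in K$. Lemma 2 now shows that $\{u_n\}$ converges weakly to a point of $EP(f,K)$. Since $v_n-u_n\to0$ and $t_n-u_n\to0$, the other two sequences have the same weak limit. $\square$

## 4. The Method for Strongly Pseudomonotone Problems and Its Convergence Analysis

The second method of [4] uses prescribed stepsizes with
$$\lambda_n>0,\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=\infty.\tag{8}$$

**Assumption 2.** The set $EP(f,K)$ is nonempty, $f$ is strongly pseudomonotone on $K$, and (A2) and (A4) hold.

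> **Algorithm 2** (diminishing stepsizes). Take $u_{-1},v_{-1}\in\mathbb E$ and run Algorithm 1, with a sequence satisfying (8) in place of the stepsize update in Step 3.

**Theorem 2.** *Let Assumption 2 hold, and let $0\le\alpha_n\le\alpha<\frac16$. Then the sequences $\{u_n\}$, $\{v_n\}$ and $\{t_n\}$ of Algorithm 2 converge strongly to the unique point of $EP(f,K)$.*

**Proof.** For $n\ge1$, (A2) gives $d_n\le\max\{k_1,k_2\}D_n$. Since $\lambda_n\to0$, (6) holds for every $\nu>0$. Let $p\in EP(f,K)$. By Lemma 5, the distances from $u_n$, $v_n$ and $t_n$ to $p$ have a common limit $\ell$. Together with strong pseudomonotonicity, the same lemma gives
$$\gamma\sum_n\lambda_n\|v_n-p\|^2\le\sum_n\lambda_n|f(v_n,p)|<\infty.$$
As $\sum\lambda_n=\infty$, we have $\ell=0$. Since $p$ was an arbitrary solution, it is the only one. $\square$

## 5. Consequences for Variational Inequality Problems

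Let $G:K\to\mathbb E$ be $L$-Lipschitz. Extend it by zero outside $K$ and put $f(u,v)=\langle G(u),v-u\rangle$. Then $EP(f,K)$ is the solution set $VI(G,K)$ of the variational inequality, and (strong) pseudomonotonicity of $G$ means that of $f$. Condition (A4) is clear, and (A2) holds with $k_1=k_2=L/2$ because
$$f(u,z)-f(u,v)-f(v,z)=\langle G(u)-G(v),z-v\rangle.$$

The only subgradient is $\omega_n=G(v_{n-1})$, so $K\subset\Pi_n$ holds automatically. With $P_C$ denoting the metric projection onto $C$, Steps 1 and 2 become
$$v_n=P_K\big(u_n-\lambda_nG(v_{n-1})\big),\qquad u_{n+1}=P_{\Pi_n}\big(t_n-\lambda_nG(v_n)\big).\tag{9}$$
Theorems 1 and 2 now give the following statements.

**Corollary 1.** *Let $G$ be Lipschitz and pseudomonotone on $K$, with $VI(G,K)\ne\emptyset$. Suppose that $u\mapsto\langle G(u),y-u\rangle$ is sequentially weakly upper semicontinuous on $K$ for each $y\in K$. Let $0\le\alpha_n\le\alpha<\frac16$ and $0<\mu<\frac{1-6\alpha}3$. Then the iterates (9), with the initialization and stepsizes of Algorithm 1, converge weakly to a point of $VI(G,K)$.*

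**Corollary 2.** *Let $G$ be Lipschitz and strongly pseudomonotone on $K$, with $VI(G,K)\ne\emptyset$. If $0\le\alpha_n\le\alpha<\frac16$ and (8) holds, then the iterates (9), initialized as in Algorithm 2, converge strongly to the unique point of $VI(G,K)$.*

## 6. An Example on the Choice of the Subgradient

We show that Theorem 1 fails if the requirement $K\subset\Pi_n$ is deleted from Step 1. Let
$$\mathbb E=K=\mathbb R,\qquad g(x)=\max\{1,|x|\},\qquad f(u,v)=2u(v-u)+g(v)-g(u).$$
Here $f(u,v)+f(v,u)=-2(u-v)^2$ and $0\in EP(f,K)$, and Assumption 1 holds with $k_1=k_2=1$. Take $\alpha_n=\alpha=0$, $\mu=\frac14$, $\lambda_0=1$, $u_{-1}=-3$ and $v_{-1}=-1$. Then $u_0=-1$ and $v_0=1$.

Suppose that $\lambda_n=1$ and $(u_n,v_{n-1},v_n)=(-1,-1,1)$. We have $\partial_2f(-1,1)=[-2,-1]$, and the choice $\omega_n=-1$ gives $\Pi_n=[1,\infty)$. It follows that $u_{n+1}=1$, $d_n=0$, $\lambda_{n+1}=1$ and $v_{n+1}=-1$.

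The new triple is the negative of the old one. Since $f(-u,-v)=f(u,v)$, the construction repeats with the signs reversed. The stopping test is never met, and $v_n=(-1)^n$ does not converge.

## 7. Conclusions

Both convergence theorems of [4] follow from the single inequality (7), under the hypotheses used there and on the full parameter ranges. The energy is a sum of three squares with nonnegative weights, so no separate lower bound or second-order difference lemma is required. The argument also allows the inertial parameters to vary arbitrarily in $[0,\alpha]$ for any fixed $\alpha<\frac16$.
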